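# Weak Off-line Parsability and Linear-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Wintner and Francez showed that parsing terminates for weakly off-line parsable unification grammars over acyclic feature structures. We strengthen this to an optimal time bound, imposing both conditions on the structures that the rules build bottom-up. Every fixed grammar of this kind can be parsed in deterministic time $2^{O(n)}$ on inputs of length $n$. Conversely, every language decidable in such time is generated by such a grammar. The upper bound rests on a quantitative form of the well-foundedness of subsumption. When cyclic structures are allowed, weakly off-line parsable grammars generate all recursively enumerable languages.

## 1 Introduction

Recognition is undecidable for grammars based on typed feature structures (TFSs), and *off-line parsability* conditions are used to restore decidability. Most of them limit the number of constituents that can be stacked over one substring. The *weak* off-line parsability of Wintner and Francez (1999) does not: any number of constituents may be stacked, provided that they fall into boundedly many subsumption chains. Their main theorem states that parsing with such a grammar terminates if all structures are acyclic. It gives no time bound and does not identify the languages generated. To our knowledge, later work has not settled these questions.

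We show that the acyclic, weakly off-line parsable grammars generate exactly the class $\mathrm E=\mathrm{DTIME}(2^{O(n)})$. Both conditions refer to the structures built bottom-up by the rules, and the grammar is fixed. The upper bound is attained by a particular parsing strategy, and it holds under a hypothesis that weak off-line parsability implies, which we call bounded width. We also show that no parser can dispense with acyclicity, since without it every recursively enumerable language is generated.

Section 2 reviews feature structures and rules. Section 3 studies the decreasing sequences that a fixed rule can produce. Section 4 defines parsing, and Section 5 discusses off-line parsability and proves the upper bound. The matching grammars are constructed in Section 6.

## 2 Feature structures and rules

Our terminology follows Carpenter (1992) and Wintner and Francez (1999). Fix finite sets $\mathrm{Feats}$ of features and $\mathrm{Types}$ of types. The types are partially ordered by $\sqsubseteq$, with least element $\bot$, and every set of types that has an upper bound has a least one. There is no inconsistent type; unification fails instead. No appropriateness conditions are imposed. For partial functions, $F\subseteq F'$ means that $F'$ extends $F$.

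A **graph** is a finite set of nodes, each with a type $\theta(q)$ and with at most one outgoing arc for each feature. The node reached from $q$ along a path $\pi\in\mathrm{Feats}^*$ is written $q\cdot\pi$. The size $|A|$ of a graph is its number of nodes.

A **morphism** is a map $m$ on nodes such that $\theta(q)\sqsubseteq\theta(m(q))$, and $m(q\cdot f)=m(q)\cdot f$ whenever $q\cdot f$ is defined. A **partial morphism** is a morphism defined on a set of nodes that no arc leaves. Partial morphisms are closed under composition.

A **TFS** is a graph with a root from which all nodes are reachable. The **cone** of a node is the TFS reachable from it.

**Definition 2.1 (Subsumption)** A TFS $A$ **subsumes** a TFS $B$, written $A\sqsubseteq B$, if some morphism $A\to B$ maps root to root.

This morphism is unique, and $A$ is acyclic if $B$ is. We identify isomorphic TFSs, so that $\sqsubseteq$ is a partial order. Its strict part is $\sqsubset$.

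**Theorem 2.2 (Wintner and Francez, 1999, Theorem 3.4)** *There is no infinite sequence $A_0\sqsupset A_1\sqsupset\cdots$ of acyclic TFSs.*

To **unify** some pairs of nodes of a graph, take the least equivalence that contains the pairs and relates the $f$-successors of related nodes. Then pass to the quotient, giving each class the least upper bound of its types. Unification fails if one of these bounds does not exist. If some morphism identifies the given pairs, then unification succeeds and the morphism factors through the quotient. The order in which pairs are unified is immaterial.

Unification is **local**, because the equivalence only propagates along arcs. Suppose that the pairs lie in a subgraph that no arc leaves. Then the result is obtained by replacing this subgraph with its own quotient $W$. No arc leaves $W$, so the result is acyclic if $W$ and the original graph are.

**Definition 2.3 (Rules)** A **rule** $\rho$ is a graph with a **head** root and $k\ge0$ **body** roots, in which every node is reachable from a root. To apply it to $A_1,\dots,A_k$, form the disjoint union and unify the $j$-th body root with the root of $A_j$, for all $j$. If this succeeds, $\rho(A_1,\dots,A_k)$ is the cone of the head.

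By the factoring property, application is **monotone**. If $A_j\sqsubseteq B_j$ for all $j$ and $\rho(B_1,\dots,B_k)$ is defined, then $\rho(A_1,\dots,A_k)$ is defined and subsumes it.

A rule is **unary** if $k=1$. Unary rules $T$ and $T'$ are composed by unifying the head of $T$ with the body of $T'$ and keeping the nodes reachable from the two remaining roots. The composite has at most $|T|+|T'|$ nodes. By locality it maps $A$ to $T'(T(A))$.

Let $T$ be unary and let $T(A)$ be defined. For a node $q$ of $A$, let $g_A(q)$ be the class of $q$ if that class lies in $T(A)$; otherwise $g_A(q)$ is undefined. Define $e_A(i)$ in the same way for a node $i$ of $T$.

**Lemma 2.4** *The map $g_A$ is a partial morphism, and every node of $T(A)$ is a value of $g_A$ or of $e_A$. If $m:A\to B$ and $m':T(A)\to T(B)$ are subsumption morphisms, then $m'g_A\subseteq g_Bm$ and $m'e_A\subseteq e_B$.*

**Proof:** The first sentence restates the construction. For the second, $m$ and the identity on $T$ induce a morphism between the two unified graphs. It maps head to head, so its restriction to $T(A)$ is $m'$. □

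## 3 Descent under a fixed rule

Decreasing sequences of acyclic TFSs can be exponentially long. A path of $n$ steps, each carrying two parallel arcs, can be unfolded into a binary tree, whose leaves can then be removed one by one. We show that a fixed rule cannot descend in this way.

Throughout this section $T$ is a unary rule with at most $c$ nodes, and $d=|\mathrm{Feats}|$. Constants in $O(\cdot)$ depend only on $c$, $d$ and $|\mathrm{Types}|$.

**Definition 3.1 (Descending structures)** A TFS $A$ is **descending** if $T(A)$ is defined and $T(A)\sqsubseteq A$. In that case let $h_A:T(A)\to A$ be the subsumption morphism, and put
$$\varphi_A=h_Ag_A,\qquad \beta_A=h_Ae_A .$$
A node $q$ of $A$ is **periodic** if $\varphi_A^n(q)=q$ for some $n\ge1$, and **transient** otherwise. $A$ is **$N$-covered** if every transient node is $\varphi_A^k\beta_A(i)$ for some node $i$ of $T$ and some $k<N$.

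Thus $\varphi_A$ is a partial morphism from $A$ to itself, and $\beta_A$ maps the head of $T$ to the root of $A$. Every node reachable from a periodic node is periodic. Hence a path that ends in a transient node consists of transient nodes.

Let $A\sqsubseteq B$ both be descending, with morphism $m$. By uniqueness of subsumption morphisms, $mh_A=h_Bm'$. Lemma 2.4 then gives
$$m\varphi_A\subseteq\varphi_Bm,\qquad m\beta_A\subseteq\beta_B. \tag{1}$$
In particular, $m$ maps periodic nodes to periodic nodes.

If $X$ is descending, monotonicity gives $X\sqsupseteq T(X)\sqsupseteq T^2(X)\sqsupseteq\cdots$, and all these structures are descending. Each node of $T^n(X)$ arises in at least one of two ways:

- It is **inherited**: it comes from a node $q$ of $X$ through $n$ of the maps $g$.
- It has **age** $k<n$: it comes from a node $i$ of $T$ through one map $e$ followed by $k$ maps $g$.

By (1) and induction on $n$, the morphism $T^n(X)\to X$ sends such a node to
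$$\varphi_X^n(q)\qquad\text{or}\qquad\varphi_X^k\beta_X(i), \tag{2}$$
respectively.

Call a morphism $h$ **exact at** $q$ if $q$ and $h(q)$ have the same type and the same outgoing features. An injective subsumption morphism that is exact at every node is an isomorphism, since its image contains the root and no arc leaves it.

**Lemma 3.2** *If $X$ is descending, the morphism $T^n(X)\to X$ is injective on the periodic nodes of $T^n(X)$ and exact at each of them.*

**Proof:** Periodic nodes map to periodic nodes, so it suffices to treat $n=1$ and compose. Lemma 2.4, applied to $m=h_X$, gives $\varphi_{T(X)}\subseteq g_Xh_X$. Let $p\geq 1$ be a common multiple of the periods in $T(X)$. The partial morphism $(g_Xh_X)^{p-1}g_X$ maps $h_X(q)$ back to $q$ for every periodic $q$. This implies both claims. □

The next lemma is where acyclicity enters.

**Lemma 3.3** *Let $X$ be acyclic and descending, and let $N(X)=(c+2)(d+1)^c\,|X|$.*

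1. *$|T^n(X)|\le N(X)$ for all $n$.*
2. *If $Z\sqsubseteq X$ and $T(Z)=Z$, then $Z$ is $N(X)$-covered.*

**Proof:** Let $M=|X|$, and let $H$ be the set of nodes $\varphi_X^k\beta_X(i)$ with $k\ge M$. The height of a node of $X$ is the length of a longest path leaving it. A partial morphism cannot decrease heights, so height is constant on every cycle of $\varphi_X$. For a fixed $i$, all the nodes $\varphi_X^k\beta_X(i)$ with $k\ge M$ lie on one such cycle. The nodes of $H$ therefore have at most $c$ different heights. Since height strictly decreases along arcs, a path in $X$ meets $H$ at most $c$ times.

Let $Y\sqsubseteq X$, and call a node of $Y$ *free* if its image in $X$ is outside $H$. A path in $Y$ has at most $c$ nodes that are not free. So the end of a path from the root lies within $c$ arcs of the root or of a free node on that path. At most $(d+1)^c$ nodes can be reached from a given node within $c$ arcs.

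For part 1, take $Y=T^n(X)$. By (2), a free node is inherited or has age less than $M$, so there are at most $(c+1)M$ free nodes. Hence
$$|Y|\le((c+1)M+1)(d+1)^c\le N(X).$$

For part 2, $h_Z$ is the identity, so every node of $Z$ is a value of $\varphi_Z$ or of $\beta_Z$. Trace a transient node backwards along $\varphi_Z$. Preimages of transient nodes are transient, so no node repeats and we reach a value of $\beta_Z$. Thus the node is $\varphi_Z^k\beta_Z(i)$, where the nodes $\varphi_Z^j\beta_Z(i)$, $j\le k$, are distinct and transient.

If $k\ge M$, the node is not free, by (1). So at most $cM$ transient nodes are free. A path to a transient node consists of transient nodes, and the preceding count shows that $Z$ has at most $N(X)$ transient nodes. Therefore $k<N(X)$. □

The rank used by Wintner and Francez counts all paths of a TFS, and can be exponential in its size. We use instead a potential that inspects only the nodes produced by the rule, together with their immediate successors.

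**Definition 3.4 (Potential)** Fix $N\geq1$. A **name** is a triple $\nu=(i,k,\pi)$, where $i$ is a node of $T$, $0\le k<N$, and $\pi$ is a path of length at most 1. It is **primary** if $\pi$ is empty. Its value in a descending TFS $A$ is
$$A[\nu]=\varphi_A^k\beta_A(i)\cdot\pi,$$
when this is defined. Let $V_A$ be the set of values. The **weight** of a node is 2, plus the number of types strictly below its type, plus 1 if it is periodic. The **potential** of $A$ is
$$\Phi_N(A)=\sum_{\nu:\ A[\nu]\text{ defined}}\mathrm{weight}(A[\nu])\;-\;|V_A| .$$

There are at most $c(d+1)N$ names, so $0\le\Phi_N(A)=O(N)$.

Let $A\sqsubseteq B$ be descending, with morphism $m$. By (1), if $A[\nu]$ is defined then $m(A[\nu])=B[\nu]$. We measure the difference between $A$ and $B$ by four nonnegative integers:

- $\delta_1$ is the number of names defined in $B$ but not in $A$;
- $\delta_2$ is the number of names whose values in $A$ and $B$ have different types;
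- $\delta_3$ is the number of names whose value is transient in $A$ and periodic in $B$;
- $\delta_4=|V_A|-|m(V_A)|$.

**Lemma 3.5** $\Phi_N(B)-\Phi_N(A)\ge\delta_1+\delta_2+\delta_3+\delta_4$.

**Proof:** The sum of the weights increases by at least $2\delta_1+\delta_2+\delta_3$. Also, $|V_B|\le|m(V_A)|+\delta_1=|V_A|-\delta_4+\delta_1$. □

**Lemma 3.6** *Let $X\sqsubseteq B$ both be descending, and suppose that $Z=T^n(X)$ is $N$-covered. If $Z\ne X$, then*
$$\max(1,\,|Z|-|X|)\le\Phi_N(B)-\Phi_N(Z).$$

**Proof:** Let $h:Z\to X$ and $m:Z\to B$ be the morphisms, so that $m$ factors through $h$. Take $\delta_1,\dots,\delta_4$ for the pair $Z\sqsubseteq B$. Let $P$ be the set of periodic nodes of $Z$, and $Y$ the set of transient nodes whose image under $m$ is transient.

Every transient node has a name, so $|P|+|Y|\ge|Z|-\delta_3$. As $Y\subseteq V_Z$, we have $|h(Y)|\ge|m(Y)|\ge|Y|-\delta_4$. By Lemma 3.2, $|h(P)|=|P|$. The sets $h(P)$ and $h(Y)$ are disjoint, because $m(P)$ consists of periodic nodes and $m(Y)$ of transient ones. Hence
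$$|X|\ge|h(Z)|\ge|Z|-\delta_3-\delta_4 . \tag{3}$$
With Lemma 3.5, this bounds $|Z|-|X|$.

It remains to show that equal potentials force $Z=X$. In that case all four $\delta_j$ vanish, and $h$ is injective by (3). It is exact at periodic nodes by Lemma 3.2. A transient node $q$ has a primary name $(i,k,\epsilon)$. Since $\delta_2=0$, the nodes $q$ and $m(q)$ have the same type. Since $\delta_1=0$, the names $(i,k,f)$ show that they have the same outgoing features. So $m$, and therefore $h$, is exact at $q$. Thus $h$ is an isomorphism. □

**Theorem 3.7** *If $X$ is acyclic and descending, the sequence $T^n(X)$ becomes constant after $O(|X|^2)$ applications, and all its members have size $O(|X|)$.*

**Proof:** Put $N=N(X)$ and $X_n=T^n(X)$. By Lemma 3.3, $|X_n|\le N$. The numbers $\Phi_N(X_n)$ are non-increasing and $O(N)$. So for some $a=O(N^2)$, the structures $B=X_a$ and $Z=X_{a+N}$ have equal potential, and all four $\delta_j$ vanish for $m:Z\to B$. We claim that $Z$ is $N$-covered.

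If not, choose a transient node $q$ of $Z$ without a primary name, as close to the root as possible. It is not the root. Its predecessor on a shortest path is transient and has a primary name, so $q$ has a name. Since $\delta_3=0$, the node $m(q)$ is transient.

As $|B|\le N$, every value of $\varphi_B^N$ is periodic. By (2), then, $m(q)=B[\nu]$ for a primary name $\nu$. Since $\delta_1=0$, the node $Z[\nu]$ is defined, and since $\delta_4=0$, it equals $q$. This is a contradiction.

Lemma 3.6 now gives $X_{a+N}=X_a$, and hence $X_{a+1}=X_a$. □

We write $T^\infty(X)$ for the limit. A parser may return to the same rule many times, applying other rules in between. The next theorem bounds the combined effect of these visits.

**Definition 3.8 (Threads)** A **thread** of $T$ is a sequence $W_1,\dots,W_p$ of acyclic TFSs such that $T(W_j)\sqsubset W_j$ for all $j$, and $W_{j+1}\sqsubseteq T^\infty(W_j)$ for all $j<p$.

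**Theorem 3.9** *For every thread of $T$,*
$$\sum_{j=1}^p\max\bigl(1,\ |T^\infty(W_j)|-|W_j|\bigr)=O(|W_1|).$$

**Proof:** Put $N=N(W_1)$, $Z_0=W_1$, and $Z_j=T^\infty(W_j)$ for $j\ge1$. Each $Z_j$ with $j\ge1$ is a fixed point that subsumes $W_1$, so it is $N$-covered by Lemma 3.3. Apply Lemma 3.6 with $X=W_j$ and $B=Z_{j-1}$. The $j$-th term is at most $\Phi_N(Z_{j-1})-\Phi_N(Z_j)$, so the sum is at most $\Phi_N(W_1)=O(|W_1|)$. □

## 4 Parsing

A **grammar** $G$ consists of a finite set of rules, a start TFS $A_s$, and a TFS $\mathit{Cat}(a)$ for each word $a$ of a finite vocabulary. Rules may have empty bodies. We use the bottom-up formulation of derivations, in which each constituent carries the most general structure that its daughters allow (see Shieber, 1992).

**Definition 4.1 (Derivation trees)** For a word $a$, a single node labeled $\mathit{Cat}(a)$ is a derivation tree with yield $a$. Suppose that $k\ge0$ derivation trees have root labels $A_1,\dots,A_k$ and yields $u_1,\dots,u_k$, and that $\rho(A_1,\dots,A_k)$ is defined for a rule $\rho$. Placing a root with this label above them gives a derivation tree with yield $u_1\cdots u_k$.

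Let $D(u)$ be the set of root labels of derivation trees with yield $u$. The **language** $L(G)$ consists of the strings $w$ for which some member of $D(w)$ unifies with $A_s$. The grammar is **acyclic** if all members of all the sets $D(u)$ are acyclic.

**Definition 4.2 (Bases)** A **basis** for $u$ is a finite subset of $D(u)$ that contains, for each $A\in D(u)$, a TFS subsuming $A$.

A basis for $w$ contains all the most general analyses of $w$. Moreover, $w\in L(G)$ iff some member of the basis unifies with $A_s$.

A bottom-up chart parser keeps **items**, each consisting of a TFS and a span of the input. It starts with the categories of the input words and applies rules to kept items with adjacent spans, in any order. Under the **subsumption check**, a result is kept only if no previously kept item with the same span subsumes it. Such a **computation** terminates when no application gives an item that can be kept. At that point, by monotonicity and induction on derivation trees, the items over each span form a basis.

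## 5 Complexity of parsing

Off-line parsability goes back to Kaplan and Bresnan (1982) and Pereira and Warren (1983); see also Johnson (1988). Haas (1989) and Shieber (1992) gave versions that need no context-free skeleton. Jaeger, Francez and Wintner (2005) compared the variants, proved some of them undecidable, and proposed a more liberal decidable one. Stronger restrictions that give polynomial recognition were found by Feinstein and Wintner (2008) and Wedekind and Kaplan (2020).

The closest complexity results are those of Torenvliet and Trautwein (1995). They characterize NP and nondeterministic time $2^{O(n)}$ by attribute-value grammars in which every sentence is *required* to have a derivation of polynomial, respectively $2^{O(n)}$, length. Weak off-line parsability contains no such requirement, so here a bound on derivations has to be proved.

**Definition 5.1 (Weak off-line parsability)** A **spine** is the sequence of labels along an upward path in a derivation tree, all of whose nodes have the same yield. A grammar is **weakly off-line parsable** if there is a function $F$ from TFSs to TFSs, with finite range and with $F(A)\sqsubseteq A$ for all $A$, such that $F(A)\ne F(B)$ whenever $A$ and $B$ are incomparable members of a spine.

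This is Definition 5.3 of Wintner and Francez (1999), applied to the structures that the rules build, as it is in their example. Their wording quantifies over a larger set, which includes every TFS that unifies with a lexical entry. Taken literally, it would exclude all grammars with a word and two features $f,f'$: the $\bot$-typed paths $f^nf'$ are pairwise incomparable and unify with every TFS. Restricting the quantifier can only enlarge the class to which our upper bound applies.

**Definition 5.2 (Width)** A grammar has **width at most $K$** if no spine has $K+1$ pairwise incomparable members. It has **bounded width** if this holds for some $K\geq1$.

A weakly off-line parsable grammar has bounded width, with $K$ the size of the range of $F$.

The main idea is that closing a structure under unary rules multiplies its size by only a constant. A long sequence of rule applications must keep running through short decreasing loops. These loops can be sorted into boundedly many threads, and Theorem 3.9 bounds each thread. We use the theorem of Dilworth (1950): a finite partial order without $K+1$ pairwise incomparable elements is a union of $K$ chains.

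Fix a finite set $\mathcal U$ of unary rules and a number $K\ge1$. A **run** from $A$ is a sequence obtained from $A$ by successive applications of rules of $\mathcal U$. Let $\mathrm{Reach}(A)$ be the set of members of such runs, including $A$, and let $\mathrm{Min}(A)$ be the set of its minimal elements. In Lemmas 5.3–5.5 we assume that:

- all members of $\mathrm{Reach}(A)$ are acyclic;
- no run from $A$ has $K+1$ pairwise incomparable members.

Constants may now depend on $\mathcal U$ and $K$, but not on $A$.

Let $\mathcal T$ be the finite set of composites of between 1 and $K$ rules of $\mathcal U$. Call $T\in\mathcal T$ **long at** $X$ if $T(X)\sqsubseteq X$ and $T^{K+1}(X)\ne T^K(X)$. The following depth-first procedure maintains a set $\mathcal C$, initially empty. It takes long loops to their limit, in the spirit of Karp and Miller (1969).

> **Explore**$(X)$
>
> 1. If a member of $\mathcal C$ subsumes $X$, return. Otherwise $X$ is *accepted*: delete from $\mathcal C$ the members that $X$ subsumes, and add $X$.
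> 2. If some $T\in\mathcal T$ is long at $X$, choose one, call Explore$(T^\infty(X))$, and return. This call is a *jump*.
> 3. Otherwise, take each $r\in\mathcal U$ in turn. If $X$ is still in $\mathcal C$ and $r(X)$ is defined, call Explore$(r(X))$. This call is a *step*.

The members of $\mathcal C$ are always pairwise incomparable. A member is deleted only in favor of one that subsumes it. Consequently,
$$\text{no accepted TFS is subsumed by one accepted earlier.} \tag{4}$$

A **branch** is a finite sequence $A=X_0,X_1,\dots,X_\ell$ of accepted TFSs, each called from the preceding one. Filling in the rule applications inside its jumps turns it into a run.

**Lemma 5.3** *Every branch has length $O(|A|)$, and all its members have size $O(|A|)$.*

**Proof:** By Dilworth's theorem, color the members of the branch with $K$ colors so that members of one color are comparable. By (4), each color class is strictly decreasing along the branch.

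Cut the sequence of calls, from the left, into *blocks*. A block is either $K$ steps, or fewer than $K$ steps followed by a jump. Fewer than $K$ steps remain at the end. To each block we assign a pair $(T,W)$ with $T\in\mathcal T$ and $T(W)\sqsubset W$, and we sort these pairs into threads.

*Blocks of $K$ steps.* Two of the $K+1$ members of such a block have the same color. Call the earlier one $W$. The later one is $T(W)$ for some $T\in\mathcal T$. No jump was made from $W$, so $T$ is not long at $W$, and $T^\infty(W)=T^K(W)$.

List, in order, the structures $W_1,W_2,\dots$ obtained for one $T$ and one color. The structure $T(W_j)$ has this color and occurs no later than $W_{j+1}$, so $W_{j+1}\sqsubseteq T(W_j)$. By monotonicity,
$$W_{j+K}\sqsubseteq T^K(W_j)=T^\infty(W_j).$$
Each residue class of indices modulo $K$ is therefore a thread. These blocks give at most $|\mathcal T|K^2$ threads.

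*Blocks that end in a jump.* If the jump is made from $Y$ by $T$, assign the pair $(T,T^K(Y))$. For a fixed $T$, list the sources of the jumps as $Y_1,Y_2,\dots$, and put $Z_j=T^\infty(Y_j)$. Write $i\prec j$ if $i<j$ and $T^K(Y_j)\sqsubseteq Z_i$. This relation is transitive, and its chains give threads. We claim that no $K^2+1$ indices are pairwise unrelated.

Suppose otherwise. Then $K+1$ of these indices have targets $Z_j$ of one color. Renumber them $0,\dots,K$ in order, so that $Z_a\sqsubseteq Z_0$ for all $a$. Let $\tau(X)$ be the least $t$ such that $T^t(X)\sqsubseteq Z_0$. For $1\le a\le K$, the number $\tau(Y_a)$ is finite, and it exceeds $K$ because $0\not\prec a$. So the iterates of $Y_a$ include a structure $Q_a$ with $\tau(Q_a)=a$. Put $Q_0=Z_0$. For $a<b$, neither subsumption can hold:

- $Q_b\sqsubseteq Q_a$ would give $T^a(Q_b)\sqsubseteq Z_0$, contrary to $\tau(Q_b)=b$.
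- $Q_a\sqsubseteq Q_b$ would give $Z_a\sqsubseteq Z_b$, contrary to (4).

Thus $Q_0,\dots,Q_K$ are pairwise incomparable members of one run, which is impossible. This proves the claim. By Dilworth's theorem, these blocks also give at most $|\mathcal T|K^2$ threads.

*Counting.* Let $c$ be $K$ times the largest size of a rule in $\mathcal U$. A rule of $\mathcal T$, or a sequence of $K$ steps, adds at most $c$ nodes. Give a block with pair $(T,W)$ the cost
$$(K+1)c+\max\bigl(1,\ |T^\infty(W)|-|W|\bigr).$$
If the block starts with a TFS of size $s$, then $|W|\le s+(K+1)c$, and every member of the block has size at most $s$ plus the cost. By Theorem 3.9 there is a constant $C$ such that a thread beginning with $W$ has total cost at most $C|W|$.

Order the threads by their first blocks. Let $s_t$ be $|A|+(K+1)c$ plus the total cost of the first $t$ threads. All blocks before the start of thread $t+1$ belong to the first $t$ threads. So the first structure of thread $t+1$ has size at most $s_t$, and $s_{t+1}\le(1+C)s_t$.

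There are at most $2|\mathcal T|K^2$ threads. Hence the total cost is $O(|A|)$, and it bounds both the number of blocks and the growth in size. □

**Lemma 5.4** *Explore$(A)$ stops in time polynomial in $|A|$, with $\mathcal C=\mathrm{Min}(A)$. Every member of $\mathrm{Min}(A)$ has size $O(|A|)$.*

**Proof:** By Lemma 5.3, the tree of calls has depth $\ell=O(|A|)$. It is finitely branching, and hence finite.

Consider one call. Call a proper ancestor *open* if it makes another call after the one that leads here. An open ancestor is in $\mathcal C$ when it makes that later call, and by (4) a deleted TFS never returns to $\mathcal C$. So all open ancestors are in $\mathcal C$ at the time of our call. They are pairwise incomparable and lie on one run, so there are at most $K$ of them.

The call is determined by its depth, the depths of its open ancestors, and the rules chosen at those ancestors; at every other ancestor one follows the last call. The number of calls is therefore at most $(\ell+1)(1+\ell|\mathcal U|)^K$. Unification and subsumption tests take polynomial time, and so does each jump, by Theorem 3.7.

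At the end, $\mathcal C\subseteq\mathrm{Reach}(A)$. A structure from which a jump is made is deleted by the target of the jump. So every remaining member $X$ has called Explore$(r(X))$ for all applicable $r$, and each such $r(X)$ is subsumed by a member of $\mathcal C$. The same holds for $A$, and by monotonicity for all of $\mathrm{Reach}(A)$. As the members of $\mathcal C$ are pairwise incomparable, $\mathcal C=\mathrm{Min}(A)$. The size bound follows from Lemma 5.3. □

**Lemma 5.5** $|\mathrm{Min}(A)|\le(|\mathcal U|+1)^K$.

**Proof:** For each $X\in\mathrm{Reach}(A)$, use Theorem 2.2 to choose $X^*\in\mathrm{Min}(X)$ with $X^*\sqsubseteq X$. Build a tree with root $A^*$. The children of a node $X$ are the structures $r(X)^*$, for applicable $r\in\mathcal U$, except those subsumed by $X$ or by an ancestor of $X$.

Along a path of this tree, no node subsumes a later one. Nor does a later node strictly subsume an earlier one, by minimality. So the nodes of a path are pairwise incomparable members of a run. A path thus has at most $K$ nodes, and the tree has at most $(|\mathcal U|+1)^K$.

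The set of TFSs subsumed by some node of the tree contains $A$, and by monotonicity it is closed under $\mathcal U$. It therefore contains $\mathrm{Reach}(A)$, so every member of $\mathrm{Min}(A)$ is a node of the tree. □

**Theorem 5.6** *Let $G$ be an acyclic grammar of bounded width; in particular, $G$ may be acyclic and weakly off-line parsable.*

1. *Every bottom-up computation with the subsumption check terminates.*
2. *There is a deterministic parser that computes a basis for any input of length $n$ in time $2^{O(n)}$, where the constant depends on $G$. Hence $L(G)\in\mathrm E$.*

**Proof:** Part 1 is the conclusion of Wintner and Francez, here under our hypothesis. Suppose that infinitely many items are kept. Each comes with a derivation tree built from earlier items, and only finitely many items have trees of a given height. Link each item of positive height to a daughter item whose height is one less. König's lemma gives an infinite sequence of items, each a daughter of the next.

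The spans of these items are nested, so they are eventually constant. From then on, every finite segment is a spine, and no member subsumes a later one. By bounded width and Ramsey's theorem, infinitely many members are pairwise comparable. They form a strictly decreasing sequence, contrary to Theorem 2.2.

For part 2, first use part 1 to obtain a basis $\mathcal B(\epsilon)$ for the empty string. This depends only on $G$. We remove empty constituents by partial evaluation, as in Dymetman (1994). In each rule with a nonempty body, unify a proper subset of the body roots with members of $\mathcal B(\epsilon)$, in all possible ways, including the empty subset. Drop these roots and the nodes that become unreachable. This gives finitely many *reduced* rules. Let $\mathcal U$ be the set of unary ones. A run from a member of $D(u)$ is a spine of $G$, so Lemmas 5.3–5.5 apply to it.

Process the nonempty substrings $u$ of the input by increasing length. If $u$ is a word, its only *seed* is $\mathit{Cat}(u)$. Otherwise, its seeds are the defined structures $\rho(B_1,\dots,B_k)$, where $\rho$ is a reduced rule with $k\ge2$, $u=u_1\cdots u_k$ with all $u_j$ nonempty, and $B_j\in\mathcal B(u_j)$. Using Explore separately on each seed, compute
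$$\mathcal B(u)=\bigcup_{A\text{ a seed of }u}\mathrm{Min}(A).$$

Clearly $\mathcal B(u)\subseteq D(u)$. We show by induction on derivation trees that every $X\in D(u)$ is subsumed by a member of $\mathcal B(u)$. A lexical entry is itself a seed. Otherwise, replace the label of each daughter by a member of the corresponding set $\mathcal B$ that subsumes it. This gives a structure $X'\sqsubseteq X$. If at least two daughters have nonempty yields, $X'$ is a seed. If only one does, $X'=r(B)$ for some $r\in\mathcal U$ and $B\in\mathcal B(u)$. In both cases $X'\in\mathrm{Reach}(A)$ for a seed $A$, so a member of $\mathrm{Min}(A)$ subsumes it.

Let $s(n)$ be the largest size of a member of $\mathcal B(u)$ for $1\le|u|\le n$. Let $c$ bound the size of a reduced rule, and $b$ the length of its body. By Lemma 5.4 there is a constant $C$ with
$$s(n)\le C\,(c+b\,s(n-1))\qquad(n\ge 2).$$
Hence $s(n)=2^{O(n)}$.

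A member of $\mathcal B(u)$ is determined by an ordered tree with $|u|$ leaves and fewer than $|u|$ internal nodes. Each internal node records a reduced rule, and each node records which member of $\mathrm{Min}(A)$ was taken for its seed $A$. By Lemma 5.5 there are boundedly many choices per node. So there are $2^{O(n)}$ such trees, and $2^{O(n)}$ candidate seeds. Each seed is processed in time polynomial in its size. The total time over all substrings is $2^{O(n)}$. □

## 6 Generative capacity

We now show that Theorem 5.6 is optimal and that it needs acyclicity. Both constructions use a unary rule that performs one move of a machine.

The idea of simulating a machine by unification, through exponentially many copies of its transition function, comes from work on ML type inference (Kanellakis, Mairson and Mitchell, 1991; Henglein and Mairson, 1994). It is also known that one recursive binary Horn clause suffices for undecidability (Hanschke and Würtz, 1993; Devienne, Lebègue and Routier, 1993). What must be added here is a way of making the copies along a subsumption chain.

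We use deterministic two-stack machines. A configuration is a triple $(q,\lambda,\mu)$ consisting of a state and two stacks, written top first. For every state $q$ and top symbols $a,b$ there is exactly one transition $(q,a,b)\mapsto(q',u,v)$. It replaces $a$ by the string $u$ and $b$ by the string $v$. A bottom marker $\#$ is always restored. The initial configuration on input $w$ is $C_w=(q_0,w^R\#,\#)$, where $w^R$ is the reversal of $w$. There is one accepting state, different from $q_0$, and it is never left.

By the usual simulation of a Turing machine, every recursively enumerable language is accepted by such a machine. For a language in $\mathrm E$, there is also an integer $\kappa\ge2$ such that accepted inputs $w$ are accepted within $\kappa^{|w|+1}$ moves.

States and stack symbols serve as features. All types other than $\bot$ are pairwise incompatible, and nodes have type $\bot$ unless stated otherwise. A graph specified by path equations has only the nodes, arcs and identifications that the specification forces.

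The **code** $[C]$ of a configuration $C=(q,\lambda,\mu)$ is built as follows.

- A symbol or state $a$ is a node with two arcs, labeled $\mathsf{val}$ and $a$, to one leaf.
- The empty list is a leaf. The list $a\lambda'$ has an $\mathsf{hd}$ arc to the symbol $a$ and a $\mathsf{tl}$ arc to the list $\lambda'$.
- The root has arcs $\mathsf{st}$, $\mathsf{l}$ and $\mathsf{r}$ to $q$, $\lambda$ and $\mu$. If $q$ is not accepting, it also has a $\mathsf{flag}$ arc to a leaf of type $\mathbf{no}$.

The unary rule $S$ has body root $i$ and head root $o$, and all its nodes have type $\bot$. It satisfies
$$i\cdot\mathsf{st}\,\mathsf{val}=i\cdot\mathsf{l}\,\mathsf{hd},\qquad
i\cdot\mathsf{l}\,\mathsf{hd}\,\mathsf{val}=i\cdot\mathsf{r}\,\mathsf{hd},\qquad
i\cdot\mathsf{r}\,\mathsf{hd}\,\mathsf{val}=o .$$
It also contains the transition table. For each transition $(q,a,b)\mapsto(q',u,v)$, the node $i\cdot\mathsf{st}\,q\,a\,b$ is the root of a copy of $[q',u,v]$. In this copy the two empty lists are replaced by $i\cdot\mathsf{l}\,\mathsf{tl}$ and $i\cdot\mathsf{r}\,\mathsf{tl}$, and the flag leaf, if present, by $i\cdot\mathsf{flag}$. Let $S^n$ be the $n$-fold composite of $S$.

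**Lemma 6.1** *If $C$ leads to $C'$ in $n\geq1$ moves, then $S^n([C])=[C']$. The whole graph obtained by unifying $[C]$ with the body of $S^n$ is acyclic.*

**Proof:** By locality it suffices to take $n=1$. Let $C=(q,a\lambda,b\mu)$. Unification first matches the nodes of $[C]$ with the nodes of $S$ at the same paths from $i$. Then the shared leaves of the three symbols $q$, $a$ and $b$ force, in turn,
$$i\cdot\mathsf{l}\,\mathsf{hd}=i\cdot\mathsf{st}\,q,\qquad
i\cdot\mathsf{r}\,\mathsf{hd}=i\cdot\mathsf{st}\,q\,a,\qquad
o=i\cdot\mathsf{st}\,q\,a\,b .$$
Nothing further is forced, since $o$, the two tails and $i\cdot\mathsf{flag}$ have no outgoing arcs in $S$. No types clash.

The cone of $o$ is the selected table entry, with $\lambda$ and $\mu$ attached unchanged. If $q'$ is not accepting then neither is $q$, so the flag has type $\mathbf{no}$. The cone is therefore $[q',u\lambda,v\mu]$.

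Every arc goes forward in the following order: the root; the state and the two top list cells; the nodes $i\cdot\mathsf{st}\,p$; the nodes $i\cdot\mathsf{st}\,p\,a'$; the table entries; the two tails and the flag. Here each entry and each tail is ordered along its own arcs. So the graph is acyclic. □

**Theorem 6.2** *Every language in $\mathrm E$ is generated by an acyclic, weakly off-line parsable grammar. Moreover, all successful rule applications in its derivation trees produce acyclic graphs.*

**Proof:** Take a machine and a constant $\kappa$ as above. The grammar uses a queue whose positions initially share one copy of a graph $\Gamma$. Shifting the queue replaces the shared copy by separate copies, which makes the structure more general. The separate copies are then joined, and they contain the material for a queue about $\kappa$ times as long.

The graph $\Gamma$ has roots $x$ and $y$. The nodes $x\cdot\mathsf m$ and $y\cdot\mathsf m$ are the body and head of a copy of $S$. For $j=1,2$ we have
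$$x\cdot\mathsf g_j\,\mathsf{tl}^\kappa=y\cdot\mathsf g_j,$$
and the $\kappa+1$ cells on this path have a common $\mathsf{hd}$ value.

Let $\Gamma^N$ consist of $N$ copies of $\Gamma$, with the root $y$ of each unified with the root $x$ of the next. Between its first $x$ and its last $y$ it has three disjoint parts: a copy of $S^N$, and two lists of $\kappa N+1$ cells, each with a single $\mathsf{hd}$ value. It is acyclic, because $S^N$ has a morphism into the acyclic graph of Lemma 6.1.

For $0\le t\le N$, define a TFS $Q(u,N,t)$ with a root of type $\mathbf{queue}$.

- The root has a $\mathsf{conf}$ arc to $[C_u]$.
- For $j=1,2$, it has arcs $\mathsf{first}_j$ and $\mathsf{last}_j$ to the ends of a list of $N$ cells linked by $\mathsf{tl}$. The last cell has no $\mathsf{tl}$ arc.
- At each position, the $\mathsf{hd}$ values of lists 1 and 2 are the roots $x$ and $y$ of a copy of $\Gamma$.
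- The first $N-t$ positions share one copy, whose root $x$ has type $\mathbf{no}$. Each of the last $t$ positions has its own copy.

Mapping the copy at position $N-t$ onto the shared copy shows that
$$Q(u,N,t+1)\sqsubseteq Q(u,N,t)\qquad(t<N). \tag{5}$$

The category of a word $a$ is a single node of its own type $\mathbf t_a$. The start symbol is a single node of type $\mathbf s$. In the following rules, $h$ is the head and $b$ is the first body root, and the arrow notation gives the root types.

**(R1)** A rule with an empty body and head $Q(\epsilon,\kappa,0)$.

**(R2)** $\mathbf{queue}\to\mathbf{queue}$. Here $h\cdot\mathsf{conf}=b\cdot\mathsf{conf}$ and, for $j=1,2$,
$$h\cdot\mathsf{first}_j=b\cdot\mathsf{first}_j\,\mathsf{tl},\qquad h\cdot\mathsf{last}_j=b\cdot\mathsf{last}_j\,\mathsf{tl}.$$
The nodes $h\cdot\mathsf{last}_1\,\mathsf{hd}$ and $h\cdot\mathsf{last}_2\,\mathsf{hd}$ are the roots of a copy of $\Gamma$.

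**(R3)** $\mathbf{ready}\to\mathbf{queue}$. Here $h\cdot\mathsf{conf}=b\cdot\mathsf{conf}$ and
$$b\cdot\mathsf{first}_1\,\mathsf{tl}=b\cdot\mathsf{first}_2,\qquad h\cdot\mathsf x=b\cdot\mathsf{first}_1\,\mathsf{hd},\qquad h\cdot\mathsf y=b\cdot\mathsf{last}_2\,\mathsf{hd}.$$
The node $h\cdot\mathsf x$ has type $\mathbf{yes}$.

**(R4)** $\mathbf{queue}\to\mathbf{ready}\ \mathbf t_a$, for each word $a$. For $j=1,2$,
$$h\cdot\mathsf{first}_j=b\cdot\mathsf x\,\mathsf g_j,\qquad h\cdot\mathsf{last}_j=b\cdot\mathsf y\,\mathsf g_j.$$
The nodes $h\cdot\mathsf{first}_1\,\mathsf{hd}$ and $h\cdot\mathsf{first}_2\,\mathsf{hd}$ are the roots of a copy of $\Gamma$, the first with type $\mathbf{no}$. The node $h\cdot\mathsf{conf}$ is the root of a copy of $[q_0,a,\#]$ whose empty left list is replaced by $b\cdot\mathsf{conf}\,\mathsf l$.

**(R5)** $\mathbf s\to\mathbf{ready}$. Here $b\cdot\mathsf x\,\mathsf m=b\cdot\mathsf{conf}$, and $b\cdot\mathsf y\,\mathsf m\,\mathsf{flag}$ has type $\mathbf{yes}$.

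We compute the effect of each rule.

Rule (R2) removes the first position and appends one with a new copy of $\Gamma$. It maps $Q(u,N,t)$ to $Q(u,N,\min(t+1,N))$.

Rule (R3) fails on $Q(u,N,t)$ when $t<N$, since $\mathbf{yes}$ clashes with $\mathbf{no}$. When $t=N$, it unifies cell $p+1$ of list 1 with cell $p$ of list 2, for $1\le p<N$. This joins the copies into $\Gamma^N$. The result $R(u,N)$ has arcs to $[C_u]$ and to the two ends of $\Gamma^N$.

Rule (R4) takes the two lists inside $\Gamma^N$ and attaches one shared copy of $\Gamma$ to their $\mathsf{hd}$ values. It maps $R(u,N)$ and $\mathit{Cat}(a)$ to $Q(ua,\kappa N+1,0)$.

Rule (R5) unifies $[C_u]$ with the body of $S^N$. By Lemma 6.1, it succeeds on $R(u,N)$ iff the machine is in its accepting state after $N$ moves.

The graphs produced by (R1)–(R4) are acyclic by these descriptions, and those produced by (R5) are acyclic by Lemma 6.1 and locality.

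Put $N_0=\kappa$ and $N_{n+1}=\kappa N_n+1$, so that $N_n\ge\kappa^{n+1}$. By induction, for a string $u$ of length $n$ the set $D(u)$ consists of:

- the structures $Q(u,N_n,t)$ for $0\le t\le N_n$;
- $R(u,N_n)$;
- $\mathit{Cat}(u)$, if $n=1$;
- the start symbol, if the machine accepts $u$.

So the grammar generates the given language. By (5), members of $D(u)$ with the same root type are comparable. Definition 5.1 is therefore satisfied by the function that maps a TFS to a single node of its root type. □

**Corollary 6.3** *The languages of acyclic, weakly off-line parsable grammars, and also those of acyclic grammars of bounded width, are exactly the languages in $\mathrm E$. Some fixed acyclic, weakly off-line parsable grammar has an EXPTIME-complete recognition problem. For every $k$, some such grammar has a language that no Turing machine recognizes in deterministic time $O(2^{kn})$.*

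**Proof:** The first statement combines Theorems 5.6 and 6.2. By padding, $\mathrm E$ contains EXPTIME-complete languages. The last statement follows from the time hierarchy theorem (Hartmanis and Stearns, 1965). □

Wintner and Francez note that their termination guarantee is lost when cycles are allowed. The next theorem shows that no other algorithm can restore it.

**Theorem 6.4** *If cyclic TFSs are allowed, every recursively enumerable language is generated by a weakly off-line parsable grammar.*

**Proof:** Take a machine for the language, with no time bound. Let $\Omega_0$ be a single node of type $\mathbf{yes}$ with a loop for every feature. Every TFS whose types are among $\bot$ and $\mathbf{yes}$ subsumes $\Omega_0$.

Let $\Omega_{n+1}$ be the cone of $i$ after the node $o$ of a new copy of $S$ is unified with the root of $\Omega_n$. This always succeeds, because $S$ has only the type $\bot$. The passage from $\Omega_n$ to $\Omega_{n+1}$ is the application of a unary rule, and $\Omega_1\sqsubseteq\Omega_0$. By monotonicity,
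$$\Omega_0\sqsupseteq\Omega_1\sqsupseteq\Omega_2\sqsupseteq\cdots.$$

Suppose that $C$ leads to $C'$ in $n$ moves. By Lemma 6.1 and locality, $[C]$ unifies with $\Omega_n$ iff $[C']$ unifies with $\Omega_0$. This holds iff $[C']$ has no node of type $\mathbf{no}$, that is, iff $C'$ is accepting.

Keep the lexicon and start symbol of the previous proof, and use the following rules.

- Two rules with empty bodies. One gives a root of type $\mathbf{loop}$ with an $\mathsf m$ arc to $\Omega_0$. The other gives a root of type $\mathbf{input}$ with a $\mathsf{conf}$ arc to $[C_\epsilon]$.
- $\mathbf{loop}\to\mathbf{loop}$, where $h\cdot\mathsf m$ and $b\cdot\mathsf m$ are the nodes $i$ and $o$ of a copy of $S$.
- $\mathbf{input}\to\mathbf{input}\ \mathbf t_a$, for each word $a$, with $h\cdot\mathsf{conf}$ as in (R4).
- $\mathbf s\to\mathbf{input}\ \mathbf{loop}$, which unifies the $\mathsf{conf}$ value of the first daughter with the $\mathsf m$ value of the second.

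The start symbol belongs to $D(w)$ iff $[C_w]$ unifies with some $\Omega_n$, that is, iff $w$ is accepted. The structures of type $\mathbf{loop}$ form a chain, and each $D(u)$ has at most one member of any other root type. The function $F$ of the previous proof again satisfies Definition 5.1. □

Finally, these results clarify the difference between weak and *strong* off-line parsability, in which $F$ must separate all distinct members of a spine. Under the strong condition, a smallest derivation tree for a sentence has spines of bounded length. It therefore has $O(n)$ nodes, and the language is in NP. Wintner and Francez separated the two conditions by an example grammar. By Corollary 6.3, the weak condition also admits more languages, even for acyclic grammars, unless $\mathrm{NP}=\mathrm{EXPTIME}$.
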